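\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Halving All Groups at Once: A Short Proof of the Worst-Case Bound for Adaptive Semiquantitative Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabrys \emph{et al.} studied adaptive group testing in which a pool may hold several copies of a sample and a test reports the number of infected copies, capped at $2^\beta-1$. Their main theorem states that, for $n\geq 2d$ and under two divisibility assumptions, up to $d$ infected individuals among $n$ can be identified with $\frac{d}{\beta}\left(\log\frac nd+\log\beta+\mathcal{O}(1)\right)$ noiseless tests. We give a shorter, self-contained proof of this theorem, with the same constants and for every integer $\beta\geq1$. For $\beta\geq3$, the proof is a single lemma: all infected groups can be halved at once with $\lceil d/\beta\rceil$ tests. For $\beta\leq2$, a variant of binary splitting suffices. Both arguments account for saturated tests.
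\end{abstract}

\begin{IEEEkeywords}
Adaptive group testing, binary splitting, semiquantitative group testing.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} shortage of laboratory capacity during the Covid-19 pandemic renewed interest in \textbf{group testing (GT)}, Dorfman's method of screening many individuals by mixing their samples~\cite{Dor43}. Classical GT records only whether a mixture is infected. A polymerase chain reaction test also gives a rough measure of how much viral material is present. \textbf{Semiquantitative GT (SQGT)}~\cite{EM14} models such readouts by quantizing the number of infected samples in the mixture.

Gabrys, Pattabiraman, Rana, Ribeiro, Cheraghchi, Guruswami, and Milenkovic~\cite{ACDC} showed that, in \textbf{the worst-case setting}, adaptive tests with $2^\beta$ outcomes can do the work of about $\beta$ binary tests each, provided that samples may be used in unequal amounts. Suppose that at most $d$ out of $n\geq2d$ individuals are infected, and write $n-d=2^\alpha(d+\delta)+\Delta$ with nonnegative integers $\alpha$, $\delta<d$, and $\Delta<2^\alpha$. Their main result~\cite[Theorem~12]{ACDC} is that, when $\beta$ divides $d$ and $\delta$,
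\begin{equation}\label{eq:main}
\frac d\beta\cdot(\alpha+3+\log\beta)+\frac\delta\beta
\end{equation}
noiseless tests identify all infected individuals. Here and below, logarithms are to base $2$.

The proof in~\cite{ACDC} analyzes a procedure called \emph{parallel search}, which follows $\beta$ infected individuals until they are identified, removes them, and starts again. We reach~\eqref{eq:main} by halving all groups before proceeding further with any of them. For $\beta\geq 3$, this simplifies the argument in three ways.
\begin{enumerate}
\item \textbf{Identical rounds.} Each halving round costs at most $d/\beta$ tests, and it needs only the outcomes of the current groups. No selected family has to be maintained between rounds, and no individual is removed or group recounted.
\item \textbf{An elementary counting step.} The key estimate in~\cite[Claim~8]{ACDC} is proved by a maximization in one range of parameters, an exhaustive check for $\beta<8$, and an induction in the other range. By pairing the smallest count with the largest, we reduce it to comparing $x^2$ with $2^x$ and $3^g$ with $2^{2g-1}$.
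\item \textbf{Saturation at no extra cost.} A group that saturates the test holds at least $2\beta$ infected individuals. Its share of the budget therefore pays for testing its two halves separately.
\end{enumerate}
The third observation fails for $\beta\leq2$. In that range the budget allows one extra test per infected individual, and we use it to isolate these individuals one at a time.

Section~\ref{sec:basics} fixes the model and reviews the earlier schemes on which we draw. Section~\ref{sec:worst} contains the proof, and Section~\ref{sec:conclude} concludes.

\section{Basics of SQGT}\label{sec:basics}

\subsection{The saturation model}

We use the model of~\cite[Section~V]{ACDC}. Let $\beta$ and $\tau$ be positive integers, and let $m=2^\beta-1$. A \emph{pool} contains a nonnegative integer number of copies of each individual's sample. Its \emph{load} $\ell$ is the number of copies that come from infected individuals, also called \emph{defectives}. A test of the pool returns $\min\{\lceil\ell/\tau\rceil,m\}$. Multiplying all numbers of copies by $\tau$ turns the result into $\min\{\ell,m\}$, so we assume that $\tau=1$.

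The \emph{outcome} of a group of individuals with $t$ defectives is $\min\{t,m\}$. It is the result of testing one copy of each member, although we often deduce it from other tests. We may pad a group with healthy dummy individuals, which contribute nothing to any pool.

\subsection{Splitting schemes}

For binary tests, Li's multistage scheme~\cite{Li62} subdivides all positive groups in each stage. Hwang's generalized binary splitting~\cite{H72} instead extracts one defective at a time and returns the untested halves to the population. Section~\ref{sec:small} adapts Hwang's procedure, and finishes with the standard device of reading the binary label of an isolated defective.

For additive tests without saturation, Bshouty~\cite{Bsh09} bisects all groups simultaneously and recovers the counts of the halves nonadaptively. The round structure of Section~\ref{sec:large} is his. His tests cannot be used directly here, because their loads may exceed $m$.

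\subsection{Schemes for saturating tests}

The closest work is parallel search~\cite[Lemmas~6 and~7]{ACDC}. We take from it the idea of sorting groups by their counts and encoding an initial segment of the list in one test with mixed-radix weights. Its analysis is written for even $\beta$, with the odd case asserted, and it treats the outcome of a group as an exact count. We need neither assumption.

Two-round and nonadaptive schemes for the saturation model appear in~\cite{CGM21}, and nonadaptive schemes with at most one copy of a sample per pool appear in~\cite{KP21}. These works limit adaptivity at the price of larger bounds on the number of tests. No result from the literature is invoked in the proofs below.

\section{Halving Schemes: Worst-Case Model Analysis}\label{sec:worst}

A small instance shows how the groups share tests.

\begin{example}
Let $\beta=3$, so that $m=7$, and suppose that five groups hold $2,1,1,1,1$ defectives. Split each group in two, and let $a_i$ be the number of defectives in the first half of group $i$. We can form pools with loads $a_1+3a_2\leq5$ and $a_3+2a_4+4a_5\leq7$. These two tests reveal every $a_i$, and subtraction gives the counts of the second halves. The cost is one test per $\beta$ defectives.
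\end{example}

\subsection{Simultaneous halving}\label{sec:large}

The next lemma shows that this cost can be achieved however the defectives are distributed.

\begin{lemma}\label{lem:halve}
Let $\beta\geq3$. Suppose that disjoint groups $\cG_1,\ldots,\cG_N$ with known outcomes hold $D$ defectives in total, and that each $\cG_i$ is split into halves $\cL_i$ and $\cR_i$. Then the outcomes of all the halves can be determined by one round of at most $\lceil D/\beta\rceil$ tests. The value of $D$ need not be known.
\end{lemma}

\begin{IEEEproof}
Say that a group is \emph{settled} by some tests if they determine the outcomes of both its halves. Groups with outcome $0$ need no tests, and we ignore them. By induction on $D$, it suffices to settle, for some $j\geq1$, groups holding at least $j\beta$ defectives with $j$ tests, or else to settle all the groups with at most $\lceil D/\beta\rceil$ tests. Every choice below depends only on the outcomes of the $\cG_i$, so the tests form one round.

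\emph{Step 1: Saturated groups.} A group with outcome $m$ holds at least $2^\beta-1\geq2\beta$ defectives, and we settle it by testing both halves. We may therefore assume that the number $t_i$ of defectives in each $\cG_i$ is known, and that $m\geq t_1\geq\cdots\geq t_N\geq1$. To settle $\cG_i$, it is now enough to find the number $a_i\in\{0,\ldots,t_i\}$ of defectives in $\cL_i$.

\emph{Step 2: Groups with known counts.} Let $g\leq N$ be the largest index with $t_1+\cdots+t_{g-1}\leq\beta-1$. Either $g=N$ or the first $g$ groups hold at least $\beta$ defectives, so it suffices to settle these groups with one test. For each $i\leq g$, put $\prod_{k<i}(t_k+1)$ copies of every member of $\cL_i$ in a pool. The load is the number whose mixed-radix digits are $a_1,\ldots,a_g$, and it is less than
\[
P=(t_1+1)\cdots(t_g+1).
\]
The test thus reveals these digits whenever $P\leq2^\beta$. For $g=1$, this holds because $t_1\leq m$. For $g\geq2$, applying $t+1\leq2^t$ to all factors but the first and the last gives
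\[
P\leq(t_1+1)(t_g+1)\cdot2^{\beta-1-t_1}=\frac{(t_1+1)(t_g+1)}{2^{t_1+1}}\cdot2^\beta .
\]
Since $t_g\leq t_1$ and $x^2\leq2^x$ for every positive integer $x\neq3$, the fraction is at most $1$ when $t_1\neq2$. It equals $6/8$ when $t_1=2$ and $t_g=1$. Otherwise $t_1=\cdots=t_g=2$, so that $P=3^g$ and $\beta\geq2g-1$. As $3^g\leq2^{2g-1}$ for $g\geq3$ and $3^2\leq2^4$, we are done unless $\beta=3$ and $t_1=t_2=2$.

\emph{Step 3: The case $\beta=3$, $t_1=t_2=2$.} If $t_N=1$, one pool with load $a_1+3a_N\leq5$ settles $\cG_1$ and $\cG_N$, which hold three defectives. Otherwise every $t_i$ equals $2$. Test two pools with loads $a_1+2a_2\leq6$ and $a_2+2a_3\leq6$, where $a_3=0$ if $N=2$. The first load confines $a_2$ to two consecutive values, and the second gives its parity. This determines $a_2$, and then $a_1$ and $a_3$. The two tests settle groups holding six defectives if $N\geq3$. If $N=2$, they settle all the groups, and $\lceil D/\beta\rceil=\lceil4/3\rceil=2$.
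\end{IEEEproof}

\begin{remark}
Step~2 alone proves the lemma when $\beta$ is even and all outcomes are exact counts, which is the situation analyzed in~\cite{ACDC}. It does so for $\beta=2$ as well. Step~3 is needed only for $\beta=3$, while Step~1 and Section~\ref{sec:small} are needed only because of saturation.
\end{remark}

Repeating the lemma gives Algorithm~\ref{alg:halve}, where $h\geq0$ is an integer parameter. With at most $d$ defectives, it runs in $h+1$ rounds and uses at most
\begin{equation}\label{eq:large}
\left\lceil\frac n{2^h}\right\rceil+h\cdot\left\lceil\frac d\beta\right\rceil
\end{equation}
tests.

\begin{algorithm}[ht]
\caption{Simultaneous halving, $\beta\geq3$}\label{alg:halve}
\begin{enumerate}
\item \textit{\textbf{Initialize}}: Divide the population into $\lceil n/2^h\rceil$ groups of size $2^h$, padding the last one, and test each group.
\item \textit{\textbf{Halve}}: Replace every group by its two halves, and find their outcomes by Lemma~\ref{lem:halve}. Do this $h$ times.
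\item \textit{\textbf{Output}}: The groups are now single individuals. Report those with outcome $1$.
\end{enumerate}
\end{algorithm}

\subsection{Sequential halving}\label{sec:small}

For $\beta\leq2$, we first store disjoint groups that hold one defective each. We then read off the positions of these defectives, $\beta$ bits per test. The first phase is Algorithm~\ref{alg:isolate}.

\begin{algorithm}[ht]
\caption{Isolating the defectives, $\beta\in\{1,2\}$}\label{alg:isolate}
Initially, $\cU$ is the whole population. While $\cU$ is nonempty and fewer than $d$ groups are stored, make the following pass.
\begin{enumerate}
\item \textit{\textbf{Draw}}: Move $2^h$ individuals from $\cU$ to a group $\cG$; if fewer remain, take them all and pad. Test $\cG$. If the outcome is $0$, discard $\cG$ and end the pass.
\item \textit{\textbf{Bisect}}: Repeat the following until $|\cG|=1$ (if $\beta=1$), or until the current $\cG$ has been tested with outcome $1$ (if $\beta=2$); skip it if this already holds. Split $\cG$ into equal halves $\cL$ and $\cR$, and test $\cL$.
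\begin{itemize}
\item If the outcome is $0$, discard $\cL$ and set $\cG=\cR$.
\item If it is at least $\beta$, return $\cR$ (without dummies) to $\cU$ and set $\cG=\cL$.
\item Otherwise $\beta=2$ and the outcome is $1$. Store $\cL$, set $\cG=\cR$, and test $\cG$.
\end{itemize}
\item \textit{\textbf{Store}}: Store $\cG$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:small}
Let $\beta\in\{1,2\}$ and $1\leq d\leq n$, and let $h\geq0$ be an integer. Any set of at most $d$ defectives among $n$ individuals can be identified with at most
\begin{equation}\label{eq:small}
\left\lfloor\frac{n-d}{2^h}\right\rfloor+d+\left\lceil\frac{dh}\beta\right\rceil
\end{equation}
tests.
\end{lemma}

\begin{IEEEproof}
Run Algorithm~\ref{alg:isolate}, and let $D\leq d$ be the true number of defectives. After a positive draw, $\cG$ always holds a defective, and it holds at least $\beta$ whenever it is bisected. Each stored group holds exactly one defective, and no defective is discarded. Hence the algorithm ends with $D$ stored groups.

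Label the members of each stored group of size $2^r$ by $r$-bit strings. A given bit of the defective's label equals the number of defectives among the members with a $1$ in that position. Adding $\beta$ such sets to a pool with multiplicities $2^0,\ldots,2^{\beta-1}$ gives a load of at most $m$. One test therefore reads any $\beta$ of the unknown bits.

A pass that makes $j$ bisections and stores $s\geq1$ groups uses $1+j+(s-1)=s+j$ tests. If $j\geq1$, the last $\beta$ groups it stores have size $2^{h-j}$. So the pass leaves at most $sh-\beta j$ bits to be read, and this is also true if $j=0$. With $z$ negative draws and $J$ bisections overall, the number of tests is at most
\[
z+D+J+\left\lceil\frac{Dh-\beta J}\beta\right\rceil=z+D+\left\lceil\frac{Dh}\beta\right\rceil .
\]

Each negative draw discards $2^h$ healthy individuals unless it is padded, in which case it ends the algorithm with fewer than $d$ stored groups. If $D=d$, it follows that $z\leq\lfloor(n-d)/2^h\rfloor$. If $D<d$, then $z\leq\lceil(n-D)/2^h\rceil\leq\lfloor(n-d)/2^h\rfloor+d-D$. Both cases give~\eqref{eq:small}.
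\end{IEEEproof}

\subsection{The total number of tests}

It remains to choose $h$.

\begin{theorem}\label{thm:main}
Let $\beta,\tau,d$ be positive integers, and let $n-d=2^\alpha(d+\delta)+\Delta$ with integers $\alpha\geq0$, $0\leq\delta<d$, and $0\leq\Delta<2^\alpha$. Suppose that $\beta$ divides $d$ and $\delta$. In the saturation model with $m=2^\beta-1$, a deterministic adaptive scheme identifies any set of at most $d$ defectives among $n$ individuals with at most
\[
\frac d\beta\cdot(\alpha+3+\log\beta)+\frac\delta\beta
\]
tests. If $\beta\geq3$, it uses at most $\alpha+3+\lfloor\log\beta\rfloor$ rounds.
\end{theorem}

\begin{IEEEproof}
For $\beta\geq3$, run Algorithm~\ref{alg:halve} with $h=\alpha+2+\lfloor\log\beta\rfloor$, so that $2^h\geq2^{\alpha+1}\beta$. Since $d+\Delta\leq d+2^\alpha-1\leq2^\alpha d$, we have $n\leq2^{\alpha+1}(d+\delta)$. Thus $n/2^h$ is at most the integer $(d+\delta)/\beta$, and~\eqref{eq:large} is at most
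\[
\frac{d+\delta}\beta+\frac d\beta\cdot(\alpha+2+\lfloor\log\beta\rfloor),
\]
as required. The number of rounds is at most $h+1$.

For $\beta\leq2$, take $h=\alpha+\beta-1$, so that $2^h=2^\alpha\beta$. Then~\eqref{eq:small} equals
\[
\frac{d+\delta}\beta+d+\frac d\beta\cdot(\alpha+\beta-1)=\frac d\beta\cdot(\alpha+2\beta)+\frac\delta\beta,
\]
and $2\beta\leq3+\log\beta$ for $\beta=1,2$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclude}

We derived the worst-case bound of~\cite{ACDC} from one halving lemma for $\beta\geq3$, and from binary splitting for $\beta\leq2$. For $\beta\geq3$, the simpler scheme also needs only $\log(n/d)+\log\beta+\mathcal{O}(1)$ rounds, whereas the scheme of~\cite{ACDC}, as described there, carries out its $d/\beta$ searches one after another.

Our argument leaves two questions unanswered.
\begin{itemize}
\item \textit{Fewer rounds}: Can the leading term $\frac d\beta\log\frac nd$ be attained, for every $\beta$, with a constant number of rounds? See~\cite{CGM21} for progress with two rounds.
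\item \textit{Less sample material}: The number of copies of a sample in a pool may be exponential in $\beta$, both here and in~\cite{ACDC}. How many tests are needed when this number is bounded?
\end{itemize}

\end{document}
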